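# Random mean-field limit at the first blowup of a Poissonian neural network with generation-wise avalanches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrate-and-fire networks with Gaussian interactions of Poissonian type have been conjectured to satisfy propagation of chaos. Their conjectured limit is a McKean–Vlasov equation whose blowups are resolved by a buffer mechanism. We show that the conjecture fails when avalanches are resolved generation by generation, with one threshold test per generation, and we identify the true limit up to the first reset. We assume that external and recurrent inputs have the same drift-to-variance ratio and that the neurons start active and i.i.d. with a compactly supported law. We also assume that the first blowup is transversal, comes from a single hump of the first-passage density, and precedes the first reset. In this setting, the generations of the large avalanche obey a deterministic recursion whose solutions form a circle. The network selects a uniformly distributed point on this circle, although it has no common noise. The limiting spike count is therefore random after the blowup, and the blowup is always smaller than the buffered one. In one parameter regime, the buffered blowup involves over 99% of the neurons, while the limiting fraction in the network is below 80% and above 81%, each with positive probability.

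## 1. Introduction

### 1.1. Background

In an excitatory integrate-and-fire network, one spike can push other neurons past their threshold and start an avalanche. An avalanche that involves a positive fraction of the neurons appears in the mean-field description as a blowup of the firing rate [1, 2].

The classical model has deterministic kicks. Delarue, Inglis, Rubenthaler and Tanré [2] organized its avalanches into generations and showed that the limit points of the particle system are physical solutions of a McKean–Vlasov equation. For the related model without resets, physical solutions are unique under mild conditions, and the limit is then deterministic [3]. Since all kicks have the same sign, the order of their delivery does not matter.

Diffusion approximations of Poissonian input lead to equations in which the firing rate also drives the noise [4]. Taillefumier and Whitman [5] introduced a particle system with this feature, the delayed Poissonian (dPMF) network, whose kicks are Gaussian. Blowups of the associated equation can be unfolded by a time change [5, 6, 7]. Papadopoulos and Taillefumier [8] selected a global solution by passing the interactions through a buffer and letting the output rate of the buffer tend to infinity.

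### 1.2. Motivation

Both [5] and [8] conjecture propagation of chaos, so that the mean spike count of the network should converge to a deterministic function. The buffer is designed to reproduce a conservation law of the finite network: every spike reaches every active neuron. One therefore wants to know whether the buffered solution describes a large network after a blowup.

Comparing the two mechanisms in [8] reveals a difficulty. The buffer releases interactions gradually and watches the threshold at all times. The finite network of [8, Remark 1] releases them one generation at a time. Gaussian kicks have both signs, so a neuron may cross the threshold and come back within one generation. This is negligible for small generations. But a generation consists precisely of the interactions waiting for delivery, and the buffer shows that these become macroscopic.

Song [9] showed that two orderings of excitatory and inhibitory pulses can produce two different deterministic limits. Here a single protocol produces a random limit. Random limits of threshold systems are known under common noise [10] and under rare large individual shocks [11]. Neither is present here, and the effect is an instance of spontaneous stochasticity [12].

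### 1.3. Results

We formalize the generations of [5, 8] by the cascade loop used for the classical model in [2] and [13, Section 2.3.1].

**Definition 1.1.** The network has $K$ neurons. They start active, with i.i.d. states of law $p_0$, compactly supported in $(0,\infty)$. Between avalanches, active neurons follow independent Wiener processes with drift $-\nu_1$ and variance $\nu_2$ per unit time. A neuron that hits zero spikes and forms generation $0$.

If a generation has $n$ members, each active neuron receives an independent $\mathcal N(-n\lambda_1/K,\,n\lambda_2/K)$ increment. The neurons whose state is then nonpositive spike and form the next generation. The avalanche takes no time and ends at the first empty generation. A neuron that spikes stays inactive for a time at least $\epsilon>0$.

Let $M_{K,i}(t)$ count the spikes of neuron $i$, and let $F_K=K^{-1}\sum_iM_{K,i}$. Let $J_K$ be the fraction of neurons in the largest avalanche before time $\epsilon$. Throughout, we assume
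$$\lambda_1/\lambda_2=\nu_1/\nu_2=:\mu>0,$$
as in [5, 6], where $\mu=1$. We write $\lambda=\lambda_2$ and $\nu=\nu_2$.

Let $Y$ be a Wiener process with drift $-\mu$ and initial law $p_0$. Let $g$ be $\lambda$ times the density of its first passage time at zero. We shift the clock of $Y$ so that it starts at time $-\sigma_*$ and $g$ first reaches $1$ at time $0$.

**Assumption (H).** We have $g<1$ on $(-\sigma_*,0)$, $g(0)=1$ and $g'(0)>0$. For some $s_\circ>0$, we have $g>1$ on $(0,s_\circ]$ and $g$ is nonincreasing on $[s_\circ,\infty)$. The blowup time $T=\nu^{-1}\int_{-\sigma_*}^0(1-g)$ satisfies $T<\epsilon$.

For $p_0=\delta_{x_0}$ the first-passage density is strictly unimodal. Thus (H) holds for any parameters when $x_0$ is small, and for any $x_0,\mu,\nu,\epsilon$ when $\lambda$ is large. Under (H), the buffered solution of [8] has a blowup at time $T$, of size
$$J_{\rm buf}=\lambda^{-1}\inf\{s>0:D(s)\le0\},\qquad D(s)=\int_0^s(g-1).$$

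For a closed set $\mathcal S\subset[-\sigma_*,\infty)$ of monitoring times, put
$$A(s)=A_{\mathcal S}(s)=\lambda\,\mathbb P[\,Y_r\le0\text{ for some }r\in\mathcal S,\ r\le s\,].$$

**Definition 1.2.** A *cascade* is an increasing sequence $(s_n)_{n\in\mathbb Z}$ with $s_{-\infty}=0$ such that
$$s_{n+1}=A(s_n)-A(0),\qquad \mathcal S=[-\sigma_*,0]\cup\{s_n\}_{n\in\mathbb Z}\cup[s_\infty,\infty).$$
Its size is $J=s_\infty/\lambda$. Its spike count is $F(t)=A(\Phi(t))/\lambda$, where $\Phi(t)\in[-\sigma_*,0)\cup[s_\infty,\infty)$ solves $\Phi+\sigma_*=\nu t+A(\Phi)$.

**Theorem 1.3.** *Assume (H). There is a continuous function $\mathfrak s:\mathbb R\to(0,\lambda)$ such that the cascades are exactly the sequences $s_n=\mathfrak s(n+\theta)$, $\theta\in\mathbb R$. Each has a well-defined spike count $F_\theta$ and a size $J(\theta)<J_{\rm buf}$. Moreover,*
$$s_{n+1}-s_n\sim\Big(\frac{4g'(0)}{3\,\zeta(1/2)}\Big)^2s_n^3\qquad(n\to-\infty),$$
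*where $\zeta$ is Riemann's function. If $\theta-\theta'\notin\mathbb Z$, then $F_\theta$ and $F_{\theta'}$ differ on every open subinterval of $(T,\epsilon)$.*

**Theorem 1.4.** *Consider the network of Definition 1.1 with $\lambda_1/\lambda_2=\nu_1/\nu_2$, and assume (H). Let $\Theta$ be uniform on $[0,1)$. For all $t_1,\dots,t_j\in[0,\epsilon)\setminus\{T\}$,*
$$\big(J_K,F_K(t_1),\dots,F_K(t_j)\big)\ \Longrightarrow\ \big(J(\Theta),F_\Theta(t_1),\dots,F_\Theta(t_j)\big).$$
*Propagation of chaos fails: for $t$ in an open dense subset of $(T,\epsilon)$,*
$$\lim_{K\to\infty}\operatorname{Cov}\big(M_{K,1}(t),M_{K,2}(t)\big)=\operatorname{Var}F_\Theta(t)>0 .$$

The next result shows that the blowup size itself can be random, and far from the buffered value.

**Proposition 1.5.** *Let $p_0=\delta_{x_0}$ with $x_0^2\le3\nu\epsilon$. If $x_0^2/\lambda$ and $\mu^2\lambda$ are small enough, then (H) holds, $J_{\rm buf}>0.99$, and both $\mathbb P[J(\Theta)<0.80]$ and $\mathbb P[J(\Theta)>0.81]$ are positive.*

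These results concern the generation rule. They do not affect the convergence of the buffered equations proved in [8]. They also say nothing against convergence to the buffered solution when the threshold is tested after every single kick. We do not treat unequal drift-to-variance ratios or times after the first reset.

### 1.4. Methodology and innovation

In the time-changed picture of [5], the neurons are independent diffusions. They are observed on a grid whose next gap is proportional to the number of neurons just found below threshold. Discrete observation shifts the effective threshold by a multiple of the square root of the gap [14, 15]. This feedback forces gaps of order $s^3$ near the trigger point.

Infinitely many generations then accumulate at $s=0$, as the orbit of a parabolic fixed point does. A phase, analogous to a Fatou coordinate, records the position of the grid. We prove that this phase is conserved on scales above $K^{-1/12}$, and that shifting it at scale $K^{-1/6}$ hardly changes the law of the network.

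Conservation rests on a sign property of the killed Gaussian walk (Lemma 3.1), which yields a comparison principle and an $\ell^1$ contraction for irregular grids. The shift argument adapts the slow-deformation proofs of the Mermin–Wagner theorem [16].

### 1.5. Structure of the manuscript

Section 2 describes the network through its monitoring set. Section 3 gives a priori bounds on the generations. Section 4 constructs the phase, and Section 5 shows that it is asymptotically uniform. Section 6 proves Theorems 1.3 and 1.4. Section 7 proves Proposition 1.5. Section 8 contains two deferred analytic proofs.

## 2. The finite network in the time-changed picture

Section 2.1 encodes the network by a random set and controls its noise. Section 2.2 expresses killing probabilities through returns to the threshold.

Constants $c,C$, and those implicit in $\lesssim$, depend only on the parameters and on $p_0$. We put $L=(\log K)^2$, and $\lessapprox$ allows an extra fixed power of $L$. We use the scales
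$$a_1=K^{-0.19},\qquad a_2=K^{-1/6},\qquad a_3=K^{-1/12},$$
and a small fixed horizon $\eta>0$.

### 2.1. The monitoring set

No reset occurs before time $\epsilon$, so we suppress resets altogether. The active neurons are then i.i.d. copies of $Y$, read on the clock $\Phi_K(t)=-\sigma_*+\nu t+\lambda F_K(t)$. The threshold is tested on a closed random set $\mathcal S_K$. Tests are continuous between avalanches, and a test that detects $n\geq1$ spikes is followed by a gap of length $\lambda n/K$.

Let $\hat A(s)$ be $\lambda/K$ times the number of spikes detected up to $s$. The gap starting at $s\in\mathcal S_K$ has length $\Delta\hat A(s)$. If $t(s)$ denotes the original time, then
$$s+\sigma_*+\Delta\hat A(s)=\nu t(s)+\hat A(s).\tag{2.1}$$

Write $A=A_{\mathcal S_K}$. Given the past spikes, the survivors are i.i.d. copies of $Y$ conditioned to pass the past tests. Each has hazard $dA/(\lambda-A(s^-))$. By induction over the finitely many spikes, we may therefore realize the spike process from i.i.d. uniform variables $U_i$, with neuron $i$ spiking when $A$ reaches $\lambda U_i$.

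Bernstein's inequality and a union bound give events $\mathcal G_K$, of probability tending to one, on which every interval $I$ satisfies
$$|\hat A(I)-A(I)|\le L\Big(\sqrt{(\hat A(I)\wedge A(I))/K}+1/K\Big).\tag{2.2}$$
All pathwise statements about the network are made on $\mathcal G_K$, for large $K$. For a cascade, the same identities hold with $\hat A=A$ on $(0,s_\infty)$.

The minimum of $Y$ over a compact set of times has no atom at zero. Hence $A_{\mathcal S}(s)$ is continuous under Hausdorff convergence of $\mathcal S\cap[-\sigma_*,s]$.

### 2.2. Returns to the threshold

Fix $\mathcal S$ and let $r^+=\min\{s\in\mathcal S:s\ge r\}$. Let $W$ be a standard Wiener process. A path at zero at time $r\notin\mathcal S$ is killed at $r^+$ with probability $\mathbb P[W_v\le\mu v]=\frac12+O(\sqrt v)$, where $v=r^+-r$. This probability is at least $\frac12$. By the arcsine law and Girsanov's formula, the path otherwise returns to zero at a time $r'>r^+$ with density
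$$k(r,r')=\frac{e^{-\mu^2(r'-r)/2}}{2\pi(r'-r)}\sqrt{\frac{r^+-r}{r'-r^+}},\qquad\int k(r,r')\,dr'\le\frac12.\tag{2.3}$$
Let $\Pi(r,s)$ be the probability that the path is killed exactly at $s$. It is a sum over chains of jumps drawn from $k$. Chains with $j$ jumps have total mass at most $2^{-j}$.

The *flux* of a signed measure on $(0,\infty)$ is the corresponding mixture of first-passage densities at zero. For $s\in\mathcal S$, let $g_s(r)$, $r>s$, be the flux of $\lambda$ times the law of the survivors at time $s$. Then $g_s-g$ is a nonnegative mixture of the functions $k(r',\cdot)$ with $r'<s$. In particular it is nonincreasing in $r$ and nondecreasing in $s$.

We write $\kappa(s)=\Delta A(s)$. This vanishes unless $s$ ends a gap, in which case $\kappa(s)=\int g(r)\Pi(r,s)\,dr$.

Finally, $\mathcal T_vu$ denotes the density obtained by evolving $u$ freely for time $v$ and deleting its mass on $(-\infty,0]$. The deleted mass is $\mathcal K_vu$. A superscript $0$ means $\mu=0$. We put $\ell_\tau(y)=y(2\pi\tau^3)^{-1/2}e^{-y^2/2\tau}$ for $y>0$.

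## 3. A priori bounds via comparison with uniform grids

Section 3.1 states the sign property of uniform grids. Section 3.2 derives two inequalities for arbitrary grids. Section 3.3 shows that gaps are of order $s^3$.

### 3.1. The uniform grid

Let $\mathcal E$ be the space of smooth functions on $[0,\infty)$ that decay exponentially together with their derivatives. The following lemma is proved in Section 8.1.

**Lemma 3.1.** *There is a function $h=2y+\beta+w_0$, with $w_0\in\mathcal E$ and $\beta=|\zeta(1/2)|\sqrt{2/\pi}$, such that $c\le h-2y\le C$, $\mathcal T_1^0h=h$ and $\mathcal K_1^0h=1$. For $t>0$ set, by continuity at $t=1$,*
$$d_0(t)=\frac{\mathcal T^0_th-h}{t-1},\qquad\alpha_0(t)=\frac{\mathcal K^0_th-1}{t-1},\qquad e_0(t,\tau)=\langle d_0(t),\ell_\tau\rangle .$$
*Then $\alpha_0\ge0$, $e_0\ge0$ and $\alpha_0+\int_0^\infty e_0\,d\tau=1$. Locally uniformly in $t$, we have $\int_\tau^\infty e_0\ge c(1+\tau)^{-1/2}$.*

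*For every $f\in\mathcal E$ there are $w\in\mathcal E$ and $b\in\mathbb R$ with $(I-\mathcal T_1^0)(w+b)=f$.*

Let $f_M(\tau)=\langle h,\ell_{\tau/M}\rangle$. This is the flux of the stationary profile for mesh $M$, and it satisfies
$$1+c\sqrt{M/\tau}\le f_M(\tau)\le1+C\sqrt{M/\tau},\qquad\int_0^Mf_M=2M.\tag{3.1}$$

### 3.2. Two inequalities

**Lemma 3.2.** *Let $s_0<s$ lie in $\mathcal S$, and suppose that all gaps between them are at most $M\le1$. Suppose that $g_{s_0}(r)\le\Gamma f_M(r-s_0)-\psi$ on $(s_0,r_1]$, where $\psi\geq0$ and $r_1\ge s+M$. Then $g_s(r)\le\Gamma f_M(r-s)-\psi$ on $(s,r_1]$, and*
$$\kappa(s)\le(1+C\sqrt M)(\Gamma-\psi/2)M.$$
*The same holds for any nonnegative source flux in place of $g_{s_0}$.*

*Proof.* Across a gap $(s',s'')$ we have $g_{s''}(r)=g_{s'}(r)+\int_{s'}^{s''}g_{s'}(r')k(r',r)\,dr'$. The kernel $k$ is bounded by its driftless version. The inequality $e_0\ge0$ says that a driftless step of length at most $M$ maps the flux $f_M$ to a smaller flux. So the bound propagates across gaps.

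The same inequality shows that $f_M$ is nonincreasing, so the bound also propagates across intervals of continuous monitoring. Infinitely many gaps are handled by filling all but finitely many and using monotone convergence.

If $(s',s)$ is a gap, then $\kappa(s)\le(\frac12+C\sqrt M)\int_0^M(\Gamma f_M-\psi)$, and (3.1) concludes. ∎

Let $p(v)=e^{-\mu^2v/2}/\sqrt{2\pi v}$.

**Lemma 3.3.** *Let $s_0\le s'<s$ lie in $\mathcal S\cap[0,2\lambda]$, with $(s',s)$ a gap. Then*
$$\kappa(s)\ge c\sqrt{s-s'}\left[\int_{s_0}^sg_{s_0}(r)p(s-r)\,dr-\int_{(s_0,s)}p(s-r)\,dA(r)\right].$$

*Proof.* Let $b$ be $\lambda$ times the density of survivors at position zero, just before the test at $s$. It equals the freely evolved density from time $s_0$, minus the contribution of the paths killed in between. A path killed at time $r$ is at a nonpositive position, so it contributes at most $p(s-r)$. Thus $b$ is at least the bracket.

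Also $b=\int_{s'}^sg_{s'}(r)p(s-r)\,dr$. Here $g_{s'}$ is the sum of $g\asymp1$ and a nonincreasing function. Chebyshev's integral inequality gives $b\lesssim(s-s')^{-1/2}\int_{s'}^sg_{s'}\le2(s-s')^{-1/2}\kappa(s)$. ∎

For the network, each spike detected at $r<s$ occupies its own stretch of length $\lambda/K$ in $[r,s]$. Since $p$ decreases,
$$\int_{(s_0,s)}p(s-r)\,d\hat A(r)\le\int_{s_0}^sp(s-r)\,dr.\tag{3.2}$$
This holds for cascades too. In the network we also have $\hat A([r,s))\le s-r$. Integration by parts and (2.2) then show that replacing $\hat A$ by $A$ in (3.2) costs $\lessapprox K^{-1/2}$.

### 3.3. The size of the generations

**Proposition 3.4.** *There are $B,\eta>0$ such that:*

1. *a gap starting at $r\le-a_1$ is at most $L^3/(Kr^2)$;*
2. *a gap starting at $r\le\eta$ is at most $B(r\vee a_1)^3$;*
3. *one avalanche covers $[a_1,\eta]$, and its test times $s_n$ in this interval have gaps $m_n=s_{n+1}-s_n\ge s_n^3/B$.*

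*Every cascade satisfies $s_n^3/B\le m_n\le Bs_n^3$ for $s_n\le\eta$.*

*Proof.* (1) Fix $\varsigma\in[a_1,\sigma_*]$ and put $M=L^3/(K\varsigma^2)$. Apply Lemma 3.2 from time $-\sigma_*$, with $\Gamma=1-c\varsigma$ and $\psi=0$, inductively along the gaps starting before $-\varsigma$. The first gap of an avalanche is $\lambda/K\le M$. By (2.2), any other gap is at most
$$M\big(1-c\varsigma+C\sqrt M+2L/\sqrt{KM}\big)\le M .$$

(2) Fix $s\in[a_1,\eta]$ and put $M=Bs^3$. Let $s_0$ be the first test time after $-a_1$. By (1), earlier gaps are at most $a_1^3$. Lemma 3.2 and (3.1) give, for $r\le2s$ and large $B$,
$$g_{s_0}(r)\le\Gamma f_{a_1^3}(r-s_0)\le\Gamma f_M(r-s_0)-c\sqrt B\,s,\qquad\Gamma=1+Cs.$$
Restart the induction at $s_0$. Each new gap starting before $s$ is at most
$$M\big[(1+C\sqrt M)(1+Cs-c\sqrt B\,s)+2L/\sqrt{KM}\big].$$
Since $Ks^5\ge K^{0.05}$, this is at most $M$ if $B$ is large and then $\eta$ is small.

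(3) By (2.2), some gap ends in $[a_1/4,a_1/2]$. Apply Lemma 3.3 and (3.2) from the first nonnegative test time, using $g(r)-1\ge cr$. For $a_1/4\le s_{n+1}\le\eta$ this gives $\kappa(s_{n+1})\ge c\,s_{n+1}^{3/2}\sqrt{m_n}$.

This is much larger than $L^2/K$, so $m_{n+1}\ge\kappa(s_{n+1})/2>0$ and the avalanche continues. Thus $y_n=m_n/s_n^3$ satisfies $y_{n+1}\ge c\sqrt{y_n}$. It is bounded below after $O(\log K)$ steps, which end before $a_1$.

For a cascade, the argument of (2) applies from $s_0=0$, because the gaps tend to zero as $n\to-\infty$. The inequality $y_{n+1}\ge c\sqrt{y_n}$ holds whenever $s_{n+1}\le\eta$. If $y_n<c^2/2$, then $y_{n-j}\le c^22^{-2^j}$. This gives $s_n=\sum_{j\ge1}m_{n-j}\lesssim s_n^3$, which is impossible for small $\eta$. ∎

## 4. The phase of an avalanche

Section 4.1 gives a smooth family of approximate cascades. Section 4.2 proves an $\ell^1$ estimate for the deviation from this family. Section 4.3 deduces that the phase is conserved and determines the cascade.

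### 4.1. Approximate cascades

Write $\delta=\sqrt s$. Below, "smooth" means smooth in $\delta\in[0,\sqrt{2\eta}]$ and in $t$ on a compact subset of $(0,\infty)$. For $\mathcal E$-valued functions it includes uniform exponential decay. Let $q(s,\cdot)$ be $\lambda$ times the density of $Y_s$ under continuous killing. The following proposition is proved in Section 8.2.

**Proposition 4.1.** *There are signed densities $u^s$ on $(0,\infty)$ with $\|u^s-q(s,\cdot)\|_{L^1}\lesssim s^2$, and a function $\bar m(s)=\rho^2$. Here $\rho=\delta^3R(\delta)$, where $R$ is a polynomial with $R(0)=4g'(0)/(3|\zeta(1/2)|)$. With $s'=s+t\bar m(s)$, they satisfy*
$$\begin{aligned}(\mathcal T_{t\bar m}u^s-u^{s'})(\rho y)&=\rho\big[(t-1)(d_0+\delta^3d_1)+\delta^{20}d_2\big](y),\\ \mathcal K_{t\bar m}u^s-\bar m(s')&=\bar m(s)\big[(t-1)(\alpha_0+\delta^3\alpha_1)+\delta^{20}\alpha_2\big].\end{aligned}$$
*The $d_i$ are smooth and $\mathcal E$-valued, and the $\alpha_i$ are smooth. There is also a function $N$, with $N'\bar m=1+\delta^4\cdot(\text{smooth})$, such that for smooth $N_1,N_2$,*
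$$N(s')-N(s)=1+(t-1)N_1+\delta^{20}N_2.\tag{4.1}$$

### 4.2. An $\ell^1$ estimate

Consider any monitoring set that continues from $s_{n_0}$ as a grid with gaps $m_k\asymp s_k^3$. Put
$$\bar m_k=\bar m(s_k),\qquad t_k=m_k/\bar m_k,\qquad x_k=m_k-\bar m_k,\qquad\kappa_n=\kappa(s_n).$$
Let $u_n$ be $\lambda$ times the density of survivors at $s_n$, and let $e$ be the flux of $u_{n_0}-u^{s_{n_0}}$. Telescoping $u_n-u^{s_n}$ gives the exact identity
$$\kappa_n-\bar m_n=\sum_{k=n_0}^{n-1}\big(P_{n,k}x_k+P'_{n,k}\bar m_ks_k^{10}\big)+\int e(r)\Pi(r,s_n)\,dr.\tag{4.2}$$
The coefficients are
$$P_{n,k}=(\alpha_0+\delta^3\alpha_1)\mathbf 1_{\{n=k+1\}}+\int_0^\infty e^{-\mu^2\tau\bar m_k/2}\,(e_0+\delta^3e_1)\,\Pi(s_{k+1}+\tau\bar m_k,s_n)\,d\tau,\tag{4.3}$$
evaluated at $\delta=\sqrt{s_k}$ and $t=t_k$. Here $e_0+\delta^3e_1=\langle e^{\mu\rho y}(d_0+\delta^3d_1),\ell_\tau\rangle$. The coefficient $P'_{n,k}$ has the same form, built from $\alpha_2$ and $d_2$.

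The functions $e_i$, and their derivatives under $\partial_t$, $\partial_\delta$ and $\tau\partial_\tau$, are bounded by a multiple of
$$\omega(\tau)=\tau^{-1/2}(1+\tau)^{-1}.$$

**Lemma 4.2.** *Let $\eta$ be small. If $(y_k)$ is summable and $y_n=\sum_{k<n}P_{n,k}y_k+f_n$, then for $s_n\le\eta$,*
$$\sum_{k\le n}\frac{s_k^{3/2}\,|y_k|}{\sqrt{s_{n+1}-s_k}}\lesssim\sum_{k\le n}|f_k| .$$

*Proof.* We have $\sum_j\Pi(r,s_j)\le1$, and $\Pi(r,s_j)=0$ for $r>s_j$. Lemma 3.1 therefore gives
$$\sum_{k<j\le n}|P_{j,k}|\le1+Cs_k^{3/2}-\frac{2c\,s_k^{3/2}}{\sqrt{s_{n+1}-s_k}}\le1-\frac{c\,s_k^{3/2}}{\sqrt{s_{n+1}-s_k}},$$
where the last step uses that $\eta$ is small. Now sum $|y_j|\le\sum_k|P_{j,k}||y_k|+|f_j|$ over $j\le n$. ∎

For the network, let $s_{n_0}$ be the first test time after $a_1$. We claim that
$$\|e\|_{L^1}\lesssim a_1^2,\qquad|e(r)|+r|e'(r)|\lesssim a_1^2/r\quad(3a_1\le r\le\eta).\tag{4.4}$$
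Both bounds follow from $\|u_{n_0}-q(s_{n_0},\cdot)\|_{L^1}\lesssim a_1^2$. This norm is the mass of survivors that have touched zero.

Sort these survivors by the last gap in which they touched zero. A gap of length $v$ ending at $r$ is reached by mass at most $2\kappa(r)$. Of this mass, a fraction $\lesssim\sqrt{v/(s_{n_0}-r+v)}$ stays positive until $s_{n_0}$.

By (2.2), $A(I)\lesssim|I|+M+L^2/K$ when the gaps starting in $I$ are at most $M$. Sum over dyadic ranges, using Proposition 3.4. Gaps ending before $-a_1$ contribute $\lessapprox(Ka_1)^{-1/2}\ll a_1^2$. The others contribute $\lesssim a_1^{3/2}a_1^{1/2}$. This proves (4.4).

Now $x_n=(\kappa_n-\bar m_n)+(m_n-\kappa_n)$ and $|x_{n_0}|\lesssim a_1^3$. By (2.2), $\sum_n|m_n-\kappa_n|\lesssim L(Ka_1)^{-1/2}\ll a_1^2$. Also $\sum_{k\le n}\bar m_ks_k^{10}\lesssim s_n^{11}$. So Lemma 4.2 gives
$$\sum_{k\le n}\frac{s_k^{3/2}|x_k|}{\sqrt{s_{n+1}-s_k}}\lesssim a_1^2+s_n^{11}.\tag{4.5}$$
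For a cascade, let $n_0\to-\infty$. Then $\|e\|_{L^1}\to0$, and (4.5) holds without the term $a_1^2$.

### 4.3. Conservation of the phase

By (4.5),
$$\sum_{s/2\le s_k\le s}|t_k-1|\lesssim(a_1^2+s^{11})/s^4 .$$
Define $\Theta_K=N(s_n)-n$ at the first $s_n\ge a_3$. Modulo $1$, it does not depend on how the generations are indexed. Since $a_1^2/a_3^4\to0$, (4.1) yields
$$|N(s_n)-n-\Theta_K|\le o(1)+Cs_n^7\qquad(a_3/4\le s_n\le\eta).\tag{4.6}$$
Likewise, every cascade has $t_n\to1$ as $n\to-\infty$, and has a *phase* $\theta\in\mathbb R$ with
$$|N(s_n)-n-\theta|\le Cs_n^7\qquad(s_n\le\eta).\tag{4.7}$$

**Proposition 4.3.** *Two cascades with the same phase coincide.*

*Proof.* Let $(s_k)$ and $(\tilde s_k)$ be two such cascades. Fix $s=s_n$ small, and put $\Delta=\sup_{k\le n}|\log(\tilde m_k/m_k)|$. This is bounded by (4.7) and Proposition 3.4.

Map one grid to the other by the piecewise linear function $\varphi$, which has $|\log\varphi'|\le\Delta$. Each factor (2.3), including its Jacobian, changes by $e^{O(\Delta)}$. Chains with $j$ jumps have mass at most $2^{-j}$. Hence
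$$\sum_{j\le n}|\tilde\Pi(\varphi(r),\tilde s_j)-\Pi(r,s_j)|\lesssim\Delta .$$
By (4.3), $\sum_{j\le n}|\tilde P_{j,k}-P_{j,k}|\lesssim\Delta$, and the same holds for $P'$.

Subtract the two identities (4.2). Then $\tilde x-x$ satisfies the equation of Lemma 4.2, with total forcing $\lesssim\Delta\sum_{k\le n}(|\tilde x_k|+s_k^{13})\lesssim\Delta s^{10}$. Summing over dyadic ranges gives $\sum_{k\le n}|\tilde t_k-t_k|\lesssim\Delta s^6$.

By (4.1) and the equality of the phases, $|N(\tilde s_k)-N(s_k)|\lesssim\Delta s^6$ for $k\le n$. Since $m_k=t_k\bar m(s_k)$, we get $\Delta\lesssim\Delta s^6$. So $\Delta=0$ for small $s$, and the recursion determines the remaining terms. ∎

## 5. Uniformity of the phase via slow deformation

Section 5.1 studies how killing probabilities react to a deformation of time. Section 5.2 shows that shifting the phase creates a residual much smaller than the noise. Section 5.3 turns this into an estimate in total variation.

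### 5.1. Deforming the grid

Fix $\theta\in[0,1]$ and a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Set
$$\varphi(r)=N^{-1}\big(N(r)+\theta\chi(r/a_2)\big)\quad(a_2\le r\le\eta),\qquad\varphi(r)=r\quad(r\le a_2),$$
and extend $\varphi$ to an increasing bijection. On $[a_2,\eta]$ we have $|\varphi-r|\lesssim r^3$, $|\varphi'-1|\lesssim r^2$ and $|\varphi''|\lesssim r$. Tildes now refer to the set $\varphi(\mathcal S_K)$.

**Lemma 5.1.** *For $s=s_n\in[a_1,2a_3]$ and $r<s$,*
$$\int\Pi(r,s)\,dr\lesssim s^3,\qquad\Pi(r,s)\lessapprox\frac{(r\vee a_1)^{3/2}s^3}{(s-r)^{3/2}},\tag{5.1}$$
$$|\tilde\Pi(\varphi(r),\varphi(s))-\Pi(r,s)|\lessapprox\big(s\min(s-r,s)+s^{7/2}\big)\Pi(r,s)+K^{-10}.\tag{5.2}$$

*Proof.* The first bound is Lemma 3.2 with constant source $1$ and $M=Bs^3$.

Chains with more than $L$ jumps have mass at most $2^{-L}$ and can be ignored. The pointwise bound is trivial if $s-r\le4LM$. Otherwise some jump $r'\to r''$ has length at least $(s-r)/2L\ge2M$. By (2.3), its density is $\lessapprox(r'\vee a_1)^{3/2}(s-r)^{-3/2}$. Integrating the rest of the chain over $r''$ gives a factor $\lesssim s^3$.

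It remains to sum over the start of the chain. Split the following integral at $r''=1.2(r'\vee a_1)$ to get
$$\int^{s}k(r',r'')(r''\vee a_1)^{3/2}dr''\le\big(\tfrac12(1.2)^{3/2}+Cs\big)(r'\vee a_1)^{3/2}\le\tfrac34(r'\vee a_1)^{3/2}.$$
A geometric series completes the proof of (5.1).

The driftless part of $k(r',r'')\,dr''$ is invariant under affine maps of time. Under $\varphi$ it therefore changes by a factor $\exp O(\operatorname{osc}_{[r,s]}\log\varphi')$, and this oscillation is $\lesssim s\min(s-r,s)$. The product of the drift factors changes by a relative amount $\lesssim s^2\min(s-r,s)$. The final killing probability changes by a relative amount $\lesssim s^2\sqrt M$. This gives (5.2). ∎

### 5.2. The cost of a phase shift

Define the residual
$$\varrho_n=\tilde\kappa_n-\big[\varphi(s_n+\kappa_n)-\varphi(s_n)\big].$$
The noise in $m_n$ has variance of order $s_n^3/K$, which explains the normalization in the next statement.

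**Proposition 5.2.** *Uniformly on $\mathcal G_K$,*
$$\sum_{a_2/2\le s_n\le2a_3}K\varrho_n^2/s_n^3\longrightarrow0 .$$

*Proof.* Write $s=s_n$. There are $O(s^{-2})$ indices in a dyadic range at scale $s$.

*(i) The range $s\le4a_2$.* Change variables in $\tilde\kappa_n=\int g\tilde\Pi$. Lemma 5.1 gives
$$|\tilde\kappa_n-\varphi'(s)\kappa_n|\lessapprox\int\big(s\min(s-r,s)+s^3\big)\Pi(r,s)\,dr\lessapprox s^6 .$$
Hence $|\varrho_n|\lessapprox s^6$, and this range contributes $\lessapprox Ka_2^7=K^{-1/6}$.

*(ii) The transformed deviations.* For $r\ge2a_2$ and $0\le v\lesssim r^3$, (4.1) gives
$$\varphi(r+v)-\varphi(r)-\bar m(\varphi(r))=\varphi'(r)(1+O(r^4))\big(v-\bar m(r)\big)+O(r^{13}).\tag{5.3}$$
For $s_k\ge2a_2$, it follows that
$$\tilde x_k=\varphi'(s_k)(1+O(s_k^4))x_k+O(s_k^{13}),\qquad\bar m(\tilde s_k)=\varphi'(s_k)\bar m_k(1+O(s_k^4)),$$
and $\tilde t_k-t_k=O(s_k^4)$. Nothing changes for $s_{k+1}\le a_2$. For the $O(a_2^{-2})$ remaining indices, $\tilde x_k-x_k=O(a_2^5)$, while $t_k$ and $\bar m_k$ change by relative amounts $O(a_2^2)$.

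*(iii) The coefficients.* Let $s\ge4a_2$, and put
$$\bar P_{n,k}=\frac{s_k^{3/2}s^3}{(s-s_k)^{3/2}},\qquad\gamma_{n,k}=s(s-s_k)+s^{7/2}.$$
We claim that
$$|P_{n,k}|\lessapprox\bar P_{n,k},\qquad|\tilde P_{n,k}-P_{n,k}|\lessapprox\gamma_{n,k}\bar P_{n,k}.\tag{5.4}$$

To prove the first bound, replace $e_0+\delta^3e_1$ by $\omega$ in (4.3). If $s-s_k\le4m_k$, then $\bar P_{n,k}\gtrsim1$ and there is nothing to show. Otherwise put $r=s_{k+1}+\tau\bar m_k$ and split at $r=(s+s_k)/2$.

- Before this point, use the pointwise bound in (5.1) and $\int_{r\le s}\omega(\tau)r^{3/2}d\tau\lesssim s_k^{3/2}$.
- After it, use $\omega(\tau)/\bar m_k\lesssim s_k^{3/2}(s-s_k)^{-3/2}$ and the integral bound in (5.1).

For the second bound, substitute $\varphi(r)$ for $r$ in $\tilde P_{n,k}$. By (ii), the quantities $\tau$ and $t_k$, the Jacobian and the drift factor change by relative amounts $O(\gamma_{n,k})$. The variable $\delta$ changes by $O(s_k^{5/2})$. It enters only through terms of the form $\delta^3\cdot(\text{smooth})$, which thus change by $O(s_k^{7/2})$. The factor $\Pi$ is controlled by (5.2). The estimate with $\omega$ just proved now gives (5.4).

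*(iv) The range $s\ge4a_2$.* Apply (4.2) to both grids, and (5.3) with $v=\kappa_n$. The function $e$ is the same for both grids. By (4.4) and Lemma 5.1, its contribution to $\varrho_n$ is
$$\lessapprox s^2\Big(a_1^2\sup_{r\le3a_1}\Pi(r,s)+a_1^2\int_{3a_1}^s\Pi(r,s)\frac{dr}r\Big)\lessapprox a_1^2s^4 .$$
The terms in $P'$ and the errors $O(s_k^{13})$ contribute $\lesssim s^{11}\le a_1^2s^4$. The errors $O(a_2^5)$ contribute $\lessapprox a_2^{9/2}s^{3/2}$.

The rest is $\lessapprox\sum_k\gamma_{n,k}\bar P_{n,k}|x_k|$. Put $z_n=\sum_k\bar P_{n,k}|x_k|$. Then (4.5) gives
$$|\varrho_n|\lessapprox a_1^2s^4+s^{7/2}z_n+a_2^{9/2}s^{3/2}.$$
Also by (4.5), $z_n\lesssim a_1^2$ and
$$\sum_{s\le s_n\le2s}z_n\lesssim s^{-3/2}\sum_{s_k\le2s}s_k^{3/2}|x_k|\lesssim a_1^2/s .$$
A dyadic range therefore contributes
$$\lessapprox Ka_1^4s^3+Ka_2^9s^{-2}\lesssim K^{-0.01}+K^{-1/6}.$$
There are $O(\log K)$ such ranges. ∎

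### 5.3. Change of measure

**Proposition 5.3.** *Modulo $1$, $\Theta_K$ converges in law to the uniform distribution.*

*Proof.* Let $s_{n_1}$ be the first test time after $a_2/2$. For $n>n_1$, put $s_n'=s_n+\lambda V_n/K$, with $V_n$ i.i.d. uniform on $(0,1)$. The original grid can be recovered from these points by rounding.

Let $\mathbb P^\theta$ be the law of the monitoring set up to $s_{n_1}$, followed by the points $\varphi(s'_n)$ and stopped at the first point beyond $a_3$. Define $\mathbb Q$ from the same initial segment by a different rule. Given the grid so far, the next gap is $\mathcal N(\kappa,\lambda\kappa/K)$, where $\kappa$ is the mass that this grid kills at its last point. On degenerate paths, use any convention. The law $\mathbb Q$ does not depend on $\theta$.

We bound the squared Hellinger distances $H_n^2$ between the transition kernels of $\mathbb P^\theta$ and $\mathbb Q$, along paths in $\mathcal G_K$. Write $s=s_n$.

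The count $Km_n/\lambda$ is conditionally binomial. Its success probability is $O(s^3)$, and its mean is $(K\kappa_n/\lambda)(1+O(L/\sqrt K))$. By Stirling's formula, within $\log K$ standard deviations of the mean, the density of this count plus $V_{n+1}$ is Gaussian up to a relative error $\lessapprox(Ks^3)^{-1/2}$. The tails are negligible. The departure of $\varphi$ from an affine map on this window gives a smaller error. These effects contribute $\lessapprox1/(Ks^3)$ to $H_n^2$.

Next, the piecewise linear map sending $\varphi(s_k)$ to $\varphi(s'_k)$ has logarithmic slope $\lesssim1/(Kr^3)$ at $r\ge a_2/2$. By the proof of Lemma 5.1, it changes $\tilde\kappa_n$ by $\lessapprox1/K+s^4/(Ka_2^3)$.

The two Gaussian laws that remain have variances of order $s^3/K$. Their means differ by
$$\lessapprox|\varrho_n|+K^{-1}+s^3K^{-1/2}.$$
Their variances differ by a relative amount $\lessapprox s^2$, plus this difference divided by $s^3$. Therefore
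$$\sum_nH_n^2\lessapprox\sum_n\Big(\frac{K\varrho_n^2}{s_n^3}+\frac1{Ks_n^3}+s_n^3\Big).$$
The proof of Proposition 5.2 bounds the first sum by a negative power of $K$. The other two sums are $\lesssim1/(Ka_2^5)+a_3$. Hence $\sum_nH_n^2\to0$ in $\mathbb P^\theta$-probability.

This implies $\|\mathbb P^\theta-\mathbb Q\|_{TV}\to0$, by a standard argument (compare [17, Chapter V]). Fix $\varepsilon>0$. Let $\mathbb Q'$ use the kernels of $\mathbb Q$ until the sum of the $H_n^2$ would exceed $\varepsilon$, and those of $\mathbb P^\theta$ afterwards. Its Hellinger affinity with $\mathbb P^\theta$ is at least $1-\varepsilon$, and it agrees with $\mathbb Q$ on paths without a switch. Thus
$$\|\mathbb P^\theta-\mathbb Q\|_{TV}\le2\sqrt{2\varepsilon}+\mathbb P^\theta\Big[\sum_nH_n^2>\varepsilon\Big].$$

It follows that $\|\mathbb P^\theta-\mathbb P^0\|_{TV}\to0$. By (4.6), the value of $N$ at the last point is $\Theta_K+\theta+o(1)$ modulo $1$ under $\mathbb P^\theta$. So every limit law of $\Theta_K$ is invariant under rotations. ∎

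## 6. Identification of the limit

Section 6.1 constructs the cascades as limits of the network. Section 6.2 shows that the avalanche ends with its cascade. Section 6.3 recovers the phase from the spike count and concludes.

### 6.1. Convergence of the generations

Take any sequence of outcomes in $\mathcal G_K$ along which $\Theta_K\to\theta$, with suitable indexing. By Proposition 5.3, such sequences exist for every $\theta$.

By (4.6), along a subsequence, $s_n^K$ converges to a positive limit $s_n$ for all sufficiently negative $n$, and these limits satisfy (4.7). By Proposition 3.4, the monitoring sets up to $s_n^K$ converge to $[-\sigma_*,0]\cup\{s_k\}_{k\le n}$.

Within an avalanche, $s^K_{n+1}-s^K_j=\hat A(s^K_n)-\hat A(s^K_{j-1})$. Use (2.2) and the continuity of $A$, and let $K\to\infty$ and then $j\to-\infty$. This gives $s_{n+1}=A(s_n)-A(0)$. Induction extends the convergence to every $n$, since each limiting gap is positive.

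The limit is thus a cascade of phase $\theta$. By Proposition 4.3 it is the only one, so the whole sequence converges. Let $\mathfrak s(\theta)$ be its term of index $0$. Shifting indices gives $s_n=\mathfrak s(n+\theta)$. The same compactness argument, applied to cascades with (4.7), shows that $\mathfrak s$ is continuous. The asymptotics of the gaps follow from $t_n\to1$.

### 6.2. The end of the avalanche

**Proposition 6.1.** *For every cascade, $g_\infty:=\lim_ng_{s_n}$ satisfies $g_\infty<1$ on $(s_\infty,\infty)$. Moreover $J<J_{\rm buf}$.*

*Proof.* Suppose that $\inf_{(s_n,s_\infty)}g_{s_n}>1$ for some $n$. Lemma 3.3 and (3.2) then give $m_{k+1}\ge c\sqrt{m_k}$ for $k>n$. This contradicts $m_k\to0$.

Since $g_{s_n}\ge g$, it follows that $s_\infty>s_\circ$. Hence $g_{s_n}$ is nonincreasing for large $n$. If $g_\infty(r)>1$ for some $r>s_\infty$, we get the same contradiction. So $g_\infty\le1$. Since $g_\infty-g$ is strictly decreasing, $g_\infty<1$.

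Continuous monitoring kills strictly more mass than the grid, so $s_\infty=A(s_\infty)-A(0)<\int_0^{s_\infty}g$. Thus $D(s_\infty)>0$. Under (H), the set $\{s>0:D(s)>0\}$ is the interval $(0,\lambda J_{\rm buf})$. ∎

The function $s+\sigma_*-A(s)$ is therefore strictly increasing on $[-\sigma_*,0]$ and on $[s_\infty,\infty)$. It equals $\nu T$ at both $0$ and $s_\infty$. So $F_\theta$ is well defined, and it is continuous except for a jump $J(\theta)$ at $T$.

Return to the outcomes of Section 6.1, and let $\mathcal S$ be any local Hausdorff limit of $\mathcal S_K$. We show that $\mathcal S\supset[s_\infty,\infty)$. Each gap of $\mathcal S$ is a limit of gaps of $\mathcal S_K$. By (2.2) and the continuity of $A$, a gap of $\mathcal S$ starting at $s$ has length at most $\kappa(s)$.

Suppose that $[s_\infty,s_0]\subset\mathcal S$ with $s_0$ finite and maximal. Then $g_{s_0}\le1$ and $\kappa(s_0)=0$. For $\varepsilon>0$, some gaps start in $(s_0,s_0+\varepsilon]$, and all of them have length at most $\varepsilon$. Let $M$ be the largest length. Apply Lemma 3.2 with $\Gamma=1$ and $\psi=c\sqrt{M/\varepsilon}$, at the left end of a gap of length $M$. This gives
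$$M\le(1+C\sqrt M)\big(1-c\sqrt{M/\varepsilon}\big)M,$$
which is false for small $\varepsilon$. Hence $\mathcal S$ is the set of Definition 1.2.

Now fix $t\ne T$. No spike is pending at $\Phi_K(t)$, so $\Phi_K(t)$ cannot converge to one of the isolated points $s_n$. By (2.1) and (2.2), each of its limit points solves $\Phi+\sigma_*=\nu t+A(\Phi)$. Hence $F_K(t)\to F_\theta(t)$.

By (2.1), the avalanche of Proposition 3.4 occurs at a time tending to $T$. Its size has lower limit at least $J(\theta)$, which is the only jump of $F_\theta$. Since $F_K$ is monotone, $J_K\to J(\theta)$.

### 6.3. Recovering the phase from the spike count

Suppose that we know $F_\theta$ on an open subinterval of $(T,\epsilon)$. Then we know $\Phi=\nu t+\lambda F_\theta-\sigma_*$ there, and hence $g_\infty=A'$ on an open interval.

Let $b(r)$ be $\lambda$ times the density of survivors at position zero at time $r\in(0,s_\infty)$. Decomposing paths at their last zero before $s_\infty$ gives
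$$e^{\mu^2r/2}\big(g_\infty(r)-g(r)\big)=c\int_0^{s_\infty}\frac{e^{\mu^2r'/2}\,b(r')}{(r-r')^{3/2}}\,dr',\qquad r>s_\infty .$$
The right side is analytic. Its expansion at $r=\infty$ determines the moments of the compactly supported function $e^{\mu^2r'/2}b(r')$. It therefore determines $b$ almost everywhere.

The function $b$ is continuous within each gap, and $b(s_n^+)=b(s_n^-)/2>0$. Its jumps identify the set $\{s_n\}$, and hence $\theta$ modulo $1$. This completes the proof of Theorem 1.3.

*Proof of Theorem 1.4.* The convergence in Section 6.2 holds along every sequence of outcomes in $\mathcal G_K$ with $\Theta_K\to\theta$. Proposition 5.3 and the extended continuous mapping theorem give the convergence in law.

By exchangeability, $\operatorname{Cov}(M_{K,1}(t),M_{K,2}(t))=\operatorname{Var}F_K(t)+O(1/K)$ for $t<\epsilon$. The function $t\mapsto\operatorname{Var}F_\Theta(t)$ is continuous on $(T,\epsilon)$. If it vanished on an interval, almost all $F_\theta$ would agree there, contradicting Theorem 1.3. ∎

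## 7. Complementary result: a random blowup size

*Proof of Proposition 1.5.* By Brownian scaling we may take $\lambda=1$ and let $x_0,\mu\to0$. The mode of the first-passage density is below $x_0^2/3$ and its maximum diverges. So (H) holds, with $\nu T<\sigma_*<x_0^2/3$. Since $D(s)\to1-s$ for every fixed $s>0$, we have $J_{\rm buf}\to1$.

In unshifted time $\sigma_n=\sigma_*+s_n$, the recursion reads
$$\sigma_{n+1}=\nu T+\mathbb P[\text{killed by time }\sigma_n].$$
Fix $c_1\in(0,\frac12)$, and choose $y$ with $\mathbb P[1+W_y\le0]=c_1$. The first-passage density diverges near the time $yx_0^2$. By Proposition 6.1, this time lies in $(\sigma_*,\sigma_*+s_\infty)$. By continuity of $\mathfrak s$, some phase has $\sigma_0=yx_0^2$.

The probability of being killed before $\sigma_0$ is at most $\sigma_0\to0$. Hence $\sigma_1\to c_1$, and inductively
$$\sigma_{j+1}\to c_{j+1}=1-(1-c_1)\,\mathbb P[W_{c_1}>0,\dots,W_{c_j}>0].$$
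For $j=2$ this orthant probability is $\frac14+\frac1{2\pi}\arcsin\sqrt{c_1/c_2}$. For $j=3$ it is $\frac18+\frac1{4\pi}\sum_{i<l}\arcsin\sqrt{c_i/c_l}$. To four decimals, we obtain:

| $c_1$ | $c_2$ | $c_3$ | $c_4$ |
|---|---|---|---|
| $\uparrow1/2$ | 0.7500 | 0.7990 | 0.8106 |
| $1/5$ | 0.6000 | 0.7216 | 0.7525 |

For $c_1$ close to $1/2$, this gives $J\ge\sigma_4-\sigma_*>0.81$.

For $c_1=1/5$, suppose that $\sigma_k\le0.8<\sigma_{k+1}$ for some $k$. We bound $\sigma_{k+1}$ by monitoring continuously on $[\sigma_3,0.8]$. By the reflection principle and the same orthant formula, this bound is asymptotically at most
$$c_4+\tfrac85\,\mathbb P[W_{c_1}>0,\,W_{c_3}>0,\,W_{0.8}<0]<0.7525+1.6\times0.0278<0.798 .$$
This is a contradiction, so $J<0.8$.

Both bounds are strict and depend continuously on $\theta$. Each therefore holds on an open set of phases. ∎

## 8. Proofs

### 8.1. The sign property

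*Proof of Lemma 3.1.* Let $H$ be the first ascending ladder height of the standard Gaussian walk, and let $\mathsf U$ be its renewal measure. We use the following classical facts.

- The characteristic function $\hat H$ satisfies $|1-\hat H(\xi)|^2=1-e^{-\xi^2/2}$, and $\mathbb EH=1/\sqrt2$. The function $y\mapsto\mathsf U[0,y]$ is invariant under $\mathcal T_1^0$ [18, Chapters XII and XVIII].
- The Green operator of the killed walk is $Gf(y)=\int_{[0,y)}\mathsf U(dz)\int\mathsf U(dz')f(y-z+z')$ [19, Section 19].
- Since $H$ has a density and exponential moments, the renewal theorem holds at an exponential rate [20].
- The mean of the stationary overshoot is $|\zeta(1/2)|/\sqrt{2\pi}$ [14].

Set $h(y)=2\,\mathbb EH\,\mathsf U[0,y]$ for $y>0$, and $h=0$ elsewhere. By Wald's identity, $h-2y$ is twice the mean overshoot over $y$. This gives the form of $h$ and its bounds. For $f\in\mathcal E$, the function $Gf$ solves $(I-\mathcal T^0_1)Gf=f$, and it is a constant plus an exponentially decaying function. In both cases, the equation transfers the decay to the derivatives.

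Let $\gamma_t$ be the heat kernel. Since $h'(\infty)=2$, we have $\int_{\mathbb R}(\gamma_t*h-h)=t$. Equivalently,
$$\int_0^\infty(\mathcal T^0_th-h)=t-\mathcal K^0_th .$$
This gives $\mathcal K_1^0h=1$ and $\alpha_0+\int e_0=1$. Since $\mathcal K^0_th$ increases in $t$, we have $\alpha_0\ge0$.

We next prove that $e_0\ge0$. Fix $\tau$ and put $\Psi(t)=\langle\gamma_t*h,\ell_\tau\rangle$, so that $\Psi(0)=\Psi(1)$. Let
$$o(\xi)=\frac{1-\hat H(\xi)}{-i\xi\,\mathbb EH}$$
be the characteristic function of the stationary overshoot. We have $\Psi'(t)=-\frac12\langle\gamma_t*h',\ell_\tau'\rangle$ and $h'=2\,\mathbb EH\,\mathsf U$. Apply Parseval's formula with a damping factor $e^{-\varepsilon y}$ on $\mathsf U$, and let $\varepsilon\downarrow0$. This gives
$$\Psi'(t)=\frac1\pi\int_0^\infty e^{-t\xi^2/2}\,\frac{\operatorname{Re}\big[\hat\ell_\tau(\xi)\,o(\xi)\big]}{|o(\xi)|^2}\,d\xi .\tag{8.1}$$
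We show that the arguments of both $\hat\ell_\tau$ and $o$ are increasing.

For $\ell_\tau$, scaling reduces to $\tau=1$. Then $\operatorname{Im}\hat\ell_1>0$ for $\xi>0$, and
$$\cot\arg\hat\ell_1(\xi)=\sqrt{2/\pi}\,\Big(\xi^{-1}e^{\xi^2/2}-\int_0^\xi e^{y^2/2}dy\Big).$$
The derivative of the bracket is $-\xi^{-2}e^{\xi^2/2}$. So the argument increases from $0$ to $\pi$.

The function $o$ is analytic in the upper half-plane, with $|o(\xi)|\asymp(1+|\xi|)^{-1}$ on its closure. The Schwarz integral formula for $\log o$, in the form of Bode's gain–phase relation [21], gives
$$\arg o(\xi)=\frac1\pi\int_0^\infty\Omega(\xi y)\log\Big|\frac{1+y}{1-y}\Big|\frac{dy}y,\qquad\Omega(\xi)=-\frac{d\log|o|}{d\log\xi}=1-\frac{\xi^2/2}{e^{\xi^2/2}-1}.$$
Since $\Omega$ increases from $0$ to $1$, $\arg o$ increases from $0$ to $\pi/2$.

The integrand in (8.1) therefore changes sign exactly once, from positive to negative, at some $\xi_0$. So $e^{t\xi_0^2/2}\Psi'(t)$ is strictly increasing, and $\Psi$ first decreases and then increases. As $\Psi(0)=\Psi(1)$, the difference $\Psi(t)-\Psi(1)$ has the sign of $t-1$. This is the inequality $e_0\ge0$.

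Finally, consider the first moment $\int_0^\infty y(\mathcal T^0_th-h)\,dy$. Its $t$-derivative is $\frac12((\gamma_t*h)(0)-\beta)$, which is strictly increasing. The moment vanishes at $t=0$ and $t=1$, so $\int y\,d_0(t)\,dy>0$ for all $t>0$. Locally uniformly in $t$,
$$\int_\tau^\infty e_0\sim\sqrt{2/(\pi\tau)}\int y\,d_0\,dy\qquad(\tau\to\infty).$$
The left side is nonincreasing in $\tau$, which gives the tail bound. ∎

### 8.2. Construction of the approximate cascades

*Proof of Proposition 4.1.* Extend $q(s,\cdot)$ to $\mathbb R$ by the method of images. It is then a smooth solution of the free forward equation, with $q(s,0)=0$ and $\partial_xq(s,0)=2g(s)$. For a standard normal variable $Z$, the functions
$$V_j(s,x)=e^{-\mu x-\mu^2s/2}\,\mathbb E(\sqrt sZ-x)_+^j$$
solve the same equation. We look for
$$u^s(x)=U(s,x)+\rho\,w(\delta,x/\rho),\qquad U=q+\sum_{j\ge3}c_jV_j,$$
with $w=\sum_j\delta^jw_j$, $w_j\in\mathcal E$, and $R=\sum_jR_j\delta^j$. All sums are finite.

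The rescaled function $\hat U(\delta,y)=U(s,\rho y)/\rho$ is smooth up to $\delta=0$, and its derivatives grow at most exponentially in $y$. Let $b_j$ be the coefficient of $\delta^j$ in $\hat U(\delta,0)$.

Let $\mathcal P_t$ be convolution with $\mathcal N(-\mu\rho t,t)$, and let primes denote values at $s'$. Extend $w$ by zero to $y<0$. Since $U$ solves the free equation, the rescaled defect $(\mathcal T_{t\bar m}u^s-u^{s'})(\rho y)/\rho$ equals
$$d(\delta,t)=\mathcal P_tw(\delta,\cdot)-\frac{\rho'}\rho\,w\Big(\delta',\frac\rho{\rho'}\,\cdot\Big)-\mathcal P_t\big(\hat U\mathbf 1_{\{y<0\}}\big).\tag{8.2}$$
This is smooth and $\mathcal E$-valued. The ratios $\delta'/\delta$ and $\rho'/\rho$ are $1+O(\delta^4)$.

We impose two conditions, order by order in $\delta$:
$$d(\delta,1)=0,\qquad\sum_jc_j\int_0^\infty V_j\,dx+\bar m\Big(1+\int_0^\infty w\,dy\Big)=D(s).\tag{8.3}$$

*Order zero.* At order $\delta^4$, the second condition reads $\frac38c_3=\frac12g'(0)$. So $c_3=4g'(0)/3$. We have $\hat U(0,y)=b_0+2y$, with $b_0=c_3\sqrt{2/\pi}/R_0$. Take $b_0=\beta$, which gives the stated value of $R_0$, and take $w_0$ from Lemma 3.1. Then $d(0,t)=\mathcal T^0_th-h$.

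*Order $j\ge1$.* The integral $\int_0^\infty V_i\,dx$ is $\delta^{i+1}$ times a smooth function that does not vanish at $0$, and $\bar m=O(\delta^6)$. So the second condition at order $\delta^{j+4}$ determines $c_{j+3}$ from earlier coefficients.

The coefficient of $\delta^j$ in $\hat U(\delta,y)-\hat U(\delta,0)$ involves only the $c_i$ with $i\le j+1$ and the $R_i$ with $i<j$. The first condition at order $\delta^j$ therefore reads
$$(I-\mathcal T_1^0)(w_j+b_j)=f_j,$$
where $f_j\in\mathcal E$ is already known. Lemma 3.1 supplies $w_j$ and $b_j$. Since $b_j=-\beta R_j/R_0+(\text{known terms})$, this determines $R_j$. We stop at $j=21$.

*The first two corrections vanish.* By the value of $c_3$,
$$\partial_xU(s,0)=2g(s)-\tfrac32c_3s+O(\delta^3)=2+O(\delta^3).$$
Also $\rho\,\partial_x^2U=O(\delta^3)$ on the scale $\rho$, and $\mu\rho=O(\delta^3)$. Hence $f_1=f_2=0$, and we may take $w_1=w_2=0$ and $b_1=b_2=0$. It follows that
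$$d(\delta,t)=\mathcal T^0_th-h+\delta^3\cdot(\text{smooth}),\qquad d(\delta,1)=O(\delta^{20}).$$
This is the first expansion in the proposition.

*The deleted mass.* In the same way,
$$\big(\mathcal K_{t\bar m}u^s-\bar m(s')\big)/\bar m(s)=\mathcal K^0_th-1+\delta^3\cdot(\text{smooth}).$$
Since $\partial_s\int_0^\infty q\,dx=-g$, the second condition in (8.3) says that $s+\bar m(s)+\int u^s$ is constant up to $O(\delta^{26})$. At $t=1$, conservation of mass gives
$$\mathcal K_{\bar m}u^s=\int u^s-\int u^{s'}-\bar m\int d(\delta,1)=\bar m(s')+O(\delta^{26}).$$
This yields the second expansion. The bound on $u^s-q$ follows from $\int_0^\infty V_j\,dx\lesssim\delta^4$.

*The function $N$.* Take $N'(s)=\delta^{-6}Q(\delta)$ for a polynomial $Q$. Then $\int_s^{s+\bar m}N'$ equals $R^2Q$ plus $\delta^4$ times a smooth function that is linear in $Q$. The coefficients of $Q$ can be chosen successively so that this integral is $1+O(\delta^{20})$. This gives $N'\bar m=1+\delta^4\cdot(\text{smooth})$ and (4.1). ∎
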